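# Towards a Simpler Analysis of Critical Alert Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Critical alert mining asks for $k$ alerts in an acyclic causal graph whose repair has the largest total benefit. For nonnegative alert weights and unit-cost arithmetic, Zong et al. showed that a greedy algorithm attains ratio $1-\frac1e$ in $O(k|V||E|)$ time (given at least one edge), and in $O(k|V|)$ time on trees. Their proof establishes submodularity by two nested inductions and then invokes a general theorem on submodular maximization.

This paper gives a shorter proof that relies on no outside result. The probability that an alert remains *unfixed* is a polynomial with nonnegative coefficients in the indicators of the *unselected* alerts. Selecting an alert deletes the monomials that contain it, so the ratio follows by counting deleted monomials. The same recurrence gives the tree bound, for every orientation of the edges.

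## 1. INTRODUCTION

One fault in a data center can set off a long chain of alerts, and an operator can examine only a few of them. Zong et al. [12] model this situation by a directed acyclic graph, in which fixing an alert may also fix the alerts below it. Their main result [12, Theorem 2] is a greedy $(1-\frac1e)$-approximation for choosing $k$ alerts, together with a faster implementation on trees.

**The existing proof.** The argument in [12] compares the effect of adding an alert to two nested sets. It proceeds by induction along the graph, with a second induction on the number of parents that tracks four products and four probabilities. Monotonicity must be checked as well. The ratio is then obtained from the theorem of Nemhauser, Wolsey and Fisher [10].

**A change of variables.** The recurrence that defines the objective repeatedly subtracts quantities depending on the selected set. We pass to complements, both in the probabilities and in the selection indicators, and all these subtractions disappear. This yields the whole theorem in three steps.

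(1) Multiplying out the new recurrence shows that the objective is a weighted coverage function (Section 3.1). This replaces both the submodularity proof and the monotonicity check.

(2) The textbook counting argument for maximum coverage gives the ratio (Section 3.2). We include its few lines, so no theorem on submodular functions is needed.

(3) On a tree, selecting an alert changes one factor of the recurrence at each descendant. Two passes therefore give all incremental gains (Section 3.3).

The theorem and the greedy algorithm are due to [12]. Our contribution is the proof, and specifically its first step. Section 5 credits the earlier ideas that we use.

## 2. PROBLEM DEFINITION

We use the model of [12].

**Alert graph.** An alert graph $G=(V,E,f)$ is a finite directed acyclic graph whose vertices are called alerts. Each edge $(p,u)$ has a probability $f(p,u)\in[0,1]$, and we call $p$ a *parent* of $u$. Each alert $u$ has a weight $w_u\ge 0$, the benefit of fixing it.

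**Gain.** For $S\subseteq V$, the *alert-fixed probability* is $P_f(S,u)=1$ if $u\in S$, and otherwise

$$P_f(S,u)=1-\prod_{(p,u)\in E}\bigl(1-f(p,u)\,P_f(S,p)\bigr).$$

An empty product equals $1$. The gain of $S$ is

$$\mathsf{Gain}(S)=\sum_{u\in V}w_u\,P_f(S,u).$$

**Definition 1.** *Given $G$ and an integer $1\le k\le |V|$, the problem* CAM *asks for a set of $k$ alerts of maximum gain. We write $S^*$ for an optimal set and $\mathsf{OPT}$ for its gain.*

**Cost model.** Arithmetic operations and comparisons take unit time. This convention and the nonnegativity of the weights are both implicit in [12].

## 3. GREEDY ALGORITHM

This section proves the following result.

**Theorem 1** (Zong et al. [12]). *For an alert graph with nonnegative weights and $1\le k\le|V|$, a set of $k$ alerts with gain at least $(1-\frac1e)\mathsf{OPT}$ can be found, with unit-cost arithmetic,*

1. *in $O(k|V||E|)$ time, if $E\neq\emptyset$; and*
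2. *in $O(k|V|)$ time, if $G$ is a tree or forest, with its edges oriented arbitrarily.*

A graph without edges is a forest and falls under part (2).

**Algorithm Greedy.** Start with $S=\emptyset$. In each of $k$ rounds, add an alert $v\notin S$ with the largest *incremental gain*

$$\Delta(v)=\mathsf{Gain}(S\cup\{v\})-\mathsf{Gain}(S).$$

### 3.1 Gain as coverage

Let $x_v=0$ if $v\in S$ and $x_v=1$ otherwise, and let $Q_u=1-P_f(S,u)$. The two cases in the definition of $P_f$ become one equation:

$$Q_u=x_u\prod_{(p,u)\in E}\Bigl(\bigl(1-f(p,u)\bigr)+f(p,u)\,Q_p\Bigr). \tag{$*$}$$

**Proposition 1.** *There are numbers $c_A\ge0$, one for each $A\subseteq V$, such that for every $S\subseteq V$,*

$$\mathsf{Gain}(S)=\sum_{A:\,A\cap S\ne\emptyset}c_A .$$

*Proof.* Equation $(*)$ involves only sums, products, and the nonnegative constants $f(p,u)$ and $1-f(p,u)$. Substituting in topological order therefore expresses $\sum_u w_uQ_u$ as a polynomial in the $x_v$ with nonnegative coefficients that do not depend on $S$.

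Let $c_A$ be the total coefficient of the monomials whose set of variables is $\{x_v:v\in A\}$. Such a monomial equals $1$ if $A$ misses $S$, and $0$ otherwise. Hence

$$\sum_u w_uQ_u=\sum_{A:\,A\cap S=\emptyset}c_A .$$

For $S=\emptyset$, every $Q_u$ is $1$, so $\sum_u w_u=\sum_A c_A$. Subtracting the displayed identity from this one proves the claim. □

The polynomial may be exponentially large, but the algorithm never computes it.

### 3.2 Correctness and complexity

**Approximation ratio.** Let $S$ be the set held at the start of a round. By Proposition 1, $\Delta(v)$ is the sum of $c_A$ over the sets $A$ that miss $S$ and contain $v$. A set $A$ that meets $S^*$ either meets $S$, or misses $S$ and contains some $v\in S^*\setminus S$. Since all $c_A$ are nonnegative,

$$\mathsf{OPT}\;\le\;\mathsf{Gain}(S)+\sum_{v\in S^*\setminus S}\Delta(v)\;\le\;\mathsf{Gain}(S)+k\max_{v\notin S}\Delta(v).$$

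Each round thus closes at least a $\frac1k$ fraction of the gap $\mathsf{OPT}-\mathsf{Gain}(S)$. The gap starts at $\mathsf{OPT}$, so after $k$ rounds it is at most $(1-\frac1k)^k\,\mathsf{OPT}\le\mathsf{OPT}/e$.

**Running time.** An isolated alert $v\notin S$ has $\Delta(v)=w_v$ and affects no other alert. At most $2|E|$ alerts are not isolated, so one pass of $(*)$ in topological order evaluates their contribution to the gain in $O(|E|)$ time. A round needs one pass for $S$ and at most one for each candidate, which takes $O(|V||E|)$ time. Theorem 1(1) follows.

### 3.3 Alert trees

For part (2), it remains to run each round of the same algorithm in linear time.

**Proposition 2.** *If $G$ is an oriented forest, then for any $S\subseteq V$, all values $\Delta(v)$ with $v\notin S$ can be computed in $O(|V|)$ total time.*

*Proof.* Evaluate all $x_u$ and $Q_u$ at $S$. For each edge $(p,u)$, let $a(p,u)$ be the coefficient of $Q_p$ in $(*)$, that is,

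$$a(p,u)=x_u\,f(p,u)\prod_{(q,u)\in E,\;q\ne p}\bigl(1-f(q,u)+f(q,u)\,Q_q\bigr).$$

In reverse topological order, define

$$D_v=w_v+\sum_{(v,u)\in E}a(v,u)\,D_u .$$

We claim that $\Delta(v)=Q_vD_v$.

Adding $v$ to $S$ lowers $Q_v$ to $0$, and can otherwise change $Q$ only at descendants of $v$. Let $u\ne v$ be a descendant, and let $(p,u)$ be the last edge of the unique directed path from $v$ to $u$. By uniqueness, no other parent of $u$ is reachable from $v$. So only the factor for $p$ changes in $(*)$, and the drop in $Q_u$ is $a(p,u)$ times the drop in $Q_p$.

The drop in $Q_u$ is therefore $Q_v$ times the product of the values $a$ along the path from $v$ to $u$. This also holds for $u=v$, with the empty path. Unrolling the recurrence for $D_v$ gives the sum of exactly these path products, weighted by $w_u$. The claim follows.

A forward pass computes $Q$. Prefix and suffix products give all $a(p,u)$ at an alert $u$ in time linear in its number of parents. A backward pass computes $D$. The total time is $O(|V|+|E|)=O(|V|)$. □

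This completes the proof of Theorem 1. In the directed trees of [12], each alert has at most one parent, and the coefficient is simply $a(p,u)=x_uf(p,u)$.

## 4. EXAMPLE

Take alerts $r,s,t,u$, an edge $(r,s)$ of probability $\frac12$, and edges $(s,t)$, $(s,u)$, $(t,u)$ of probability $1$. Equation $(*)$ gives

$$Q_u=x_u\,x_t\,x_s^2\Bigl(\tfrac14+\tfrac12x_r+\tfrac14x_r^2\Bigr).$$

Selecting $r$ deletes the last two monomials, so $P_f(\{r\},u)=\frac34$.

If instead each edge is kept independently with its probability, then $r$ reaches $u$ with probability $\frac12$. Thus $\mathsf{Gain}$ is not the independent cascade spread on $G$, and the submodularity theorem for that spread [7] does not apply directly. The discrepancy comes from the two paths from $s$ to $u$. In our proof they only produce repeated variables, which have no effect on whether a monomial vanishes.

## 5. RELATED WORK

**Critical alert mining.** The closest work is [12], which contains the only published proof of Theorem 1 that we know. It also develops pruning and sampling methods, which Theorem 1 does not need. The recurrence for $P_f$ appeared earlier as an estimate of influence spread, in the steady-state method of Aggarwal, Khan and Yan [1] and in the single-pass belief propagation of Nguyen and Zheng [11].

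**Coverage and submodularity.** The argument of Section 3.2 is the classical greedy analysis [10], in its form for maximum coverage [6]. Writing an influence function as a mixture of coverage functions is the idea of Kempe, Kleinberg and Tardos [7]. Our sets $A$ play the part of the reverse reachable sets of Borgs et al. [2]. One could also obtain them probabilistically, by unfolding the ancestors of each alert into a tree and tossing a separate coin for each copy of an edge. Expanding $(*)$ avoids that construction.

The closure properties behind Proposition 1 belong to the theory of alternating set functions, which goes back to Choquet [5]. Chen et al. [3, Theorem 4] prove a general composition theorem for such functions, using higher derivatives of multilinear extensions. Applied along a topological order, it too would show that $\mathsf{Gain}$ is monotone and submodular. Another route is the standard fact that a product of nonnegative, nonincreasing, supermodular functions is supermodular, which is essentially the inner induction of [12]. Both routes need a theorem or lemma about differences of set functions. Our proof needs only that sums and products of nonnegative numbers are nonnegative.

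**Algorithms on trees.** The backward pass for $D$ follows the bottom-up procedure of [12]. That procedure is written without reference to the alerts already selected, and the factors $Q_v$ and $x_u$ make this dependence explicit. The coefficients $a(p,u)$ are those of the influence linearity method of Chen, Wang and Wang [4] for in-arborescences. The two passes can also be viewed as reverse-mode differentiation [8]. For independent cascade spread on out-arborescences, Liu and Tao [9] give an exact algorithm, with the larger running time $O(k^2|V|^2)$.

## 6. CONCLUSION

We have reproved both parts of the approximation theorem of [12] from the single recurrence $(*)$. Its nonnegative coefficients give the ratio $1-\frac1e$, and its linearity in each parent gives linear-time rounds on trees. The tree argument uses the uniqueness of directed paths. It leaves open whether the same ratio can be attained in $O(k(|V|+|E|))$ time on all alert graphs.
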